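\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}^{(n)}}
\newcommand{\cY}{{\mathcal Y}^{(n)}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On a Short Proof of the Incommensurability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two correlated data sets are reduced by separate principal components
analyses, the reduced data sets may fit each other poorly. Fishkind, Shen, Park
and Priebe proved an asymptotic formula for the Procrustean fitting-error in
terms of a weighted Hausdorff distance between the two projection subspaces. We
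give a short, self-contained proof of their theorem under its original
hypotheses. The proof applies a one-line consequence of the Cauchy--Schwarz
inequality twice, and it needs no perturbation theorem for eigenvalues or
singular values. It also yields an error bound at each sample size.
\end{abstract}

\section{Overview and Outline}

Two analysts who hold nearly the same data might expect principal components
analysis (PCA) to give them nearly the same low-dimensional picture. If the
covariance matrix has no spectral gap at the projection dimension, however, they
may project onto quite different subspaces. How badly will their pictures then
disagree? The main theorem of Fishkind, Shen, Park and Priebe
\cite[Theorem 2]{FSPP} answers this question asymptotically. The aim of this
manuscript is a simpler proof of that theorem.

Section \ref{tale} recalls an idealized special case, Theorem \ref{ideal}, which
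suggests the argument. The general result is Theorem \ref{main}. It is stated
and proved in Section \ref{general}, where we afterwards record some bounds.

\subsection{Background, and what is simplified}

The term ``incommensurability phenomenon'' is due to Priebe et al.\
\cite{PMMA}. The only earlier proof of Theorem \ref{main} that we know of is the
one in \cite{FSPP}. It first solves the Procrustes problem for the sample, and
must then follow the resulting singular values to the limit. To do so, it
obtains the limits of the normalizing constants from continuity of eigenvalues,
multiplies the cross-product matrix by its transpose, expands the error in that
product, applies Weyl's Theorem to each eigenvalue, and returns to singular
values by an argument about square roots of sequences.

We leave the sample Procrustes problem unsolved. For each orthogonal matrix, the
square misfit is an affine function of one normalized cross-covariance matrix,
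with bounded coefficients. That matrix converges, so it may be replaced by its
limit before optimizing. The same observation handles the normalizing constants.
Thus a single inequality, Lemma \ref{sup}, replaces all of the steps just
listed.

The ingredients are not new. The setting, the algebraic form of the limit, and
the pairing of the Strong Law of Large Numbers with boundedness of projections
come from \cite{FSPP}. We use the classical trace maxima behind Procrustes
fitting \cite{Sch} and PCA \cite{Fan}, and include their brief proofs. Comparing
a sample optimum with a population optimum through a uniform bound is the
standard device of empirical risk minimization; for its use in PCA see Blanchard
et al.\ \cite{BBZ} and, closest to our first step, Rei{\ss} and Wahl
\cite[Section 2.2]{RW}. Our second step is a variational form of the familiar
Lipschitz property of the nuclear norm. Pospisil et al.\ \cite{PLHW} bound the
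sampling error of Procrustes distance through that norm, for bounded
representations that do not depend on the sample. For recent work on the
distance between the PCA subspaces themselves, for independent samples, see
Chandak and Yun \cite{CY}.

\section{A return to the Tale of Two Scientists \label{tale}}

In the motivating example of \cite{FSPP}, two scientists make noisy readings
${\bf X},{\bf Y}\in\R^m$ of a common signal, independently from day to day, and
\[
\Cov({\bf X})=\Cov({\bf Y})=\alpha I_m,\qquad
\Cov({\bf X},{\bf Y})=\gamma^2\alpha I_m
\]
for some $\alpha>0$ and $\gamma\in[0,1]$. After $n$ days they center their data,
project onto $k$-dimensional subspaces $\A^{(n)}$ and $\B^{(n)}$ chosen in any
way, and rescale to Frobenius norm $\sqrt k$. Call the results $\cX$ and $\cY$.
The Procrustean fitting-error $\epsilon$ and the Hausdorff distance $d$, both
defined in Section \ref{setting}, are related as follows.

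\begin{theorem}[{\cite[Theorem 1]{FSPP}}] \label{ideal}
With probability one, as $n\to\infty$,
\[
\epsilon^2(\cX,\cY)=(1-\gamma^2)\,2k+\gamma^2\,d^2(\A^{(n)},\B^{(n)})+o(1).
\]
\end{theorem}

We deduce this from Theorem \ref{main} in Section \ref{result}. To see what it
says, take $k=1$, with the subspaces spanned by unit vectors $u$ and $v$. The
left side is $2-2|r|$, where $r$ is the sample correlation of $u^T{\bf X}$ and
$v^T{\bf Y}$. The main term on the right is the same expression with the
population correlation $\gamma^2u^Tv$ in place of $r$. So the theorem asserts
that sample correlations converge uniformly in the directions $u$ and $v$. For
general $k$, we need only ask for uniformity in an orthogonal matrix as well.

\section{The asymptotic formula for the Procrustean fitting-error
\label{general}}

We first fix the setting, which is that of \cite[Section 3.1]{FSPP}, and then
give the proof.

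\subsection{Preliminaries and the general setting \label{setting}}

Fix integers $1\le k\le m$. Let $\G_{k,m}$ be the set of $k$-dimensional
subspaces of $\R^m$, and let $P_\A$ be the $m\times m$ orthogonal projection
onto $\A\in\G_{k,m}$; thus $\|P_\A\|_F=\sqrt k$. The letter $Q$ always ranges
over the $m\times m$ orthogonal matrices. For $M\in\R^{m\times m}$ with singular
values $\sigma_1\ge\dots\ge\sigma_m$, put $s(M):=\sigma_1+\dots+\sigma_k$. If
$M$ is positive semidefinite, a {\it leading subspace} of $M$ is the span of any
orthonormal eigenvectors belonging to its $k$ largest eigenvalues.

Let ${\bf X},{\bf Y}\in\R^m$ be random vectors with finite second moments,
nonzero covariance matrices $\Sigma_X,\Sigma_Y$, and cross-covariance matrix
$\Sigma_{XY}$. Put
\[
a:=s(\Sigma_X)>0,\qquad b:=s(\Sigma_Y)>0,\qquad
\rho:=\frac{s(\Sigma_{XY})}{\sqrt{ab}}.
\]
The square Hausdorff distance and its weighted form are
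\[
d^2(\A,\B):=2k-2s(P_\A P_\B),\qquad
\eth^2(\A,\B):=2k-2k\,\frac{s(P_\A\Sigma_{XY}P_\B)}{s(\Sigma_{XY})},
\]
with the convention that $\eth^2:=d^2$ if $\Sigma_{XY}=0$. (The number
$s(P_\A P_\B)$ is the sum of the cosines of the principal angles between $\A$
and $\B$.)

Take a sequence of independent copies of $({\bf X},{\bf Y})$, and let the first
$n$ of them form the columns of $X^{(n)},Y^{(n)}\in\R^{m\times n}$. With the
centering projection $H_n:=I_n-\frac1n{\bf 1}{\bf 1}^T$, define
$S_{XY}^{(n)}:=\frac1nX^{(n)}H_nY^{(n)T}$, and likewise
$S_X^{(n)}:=\frac1nX^{(n)}H_nX^{(n)T}$ and $S_Y^{(n)}$. Each entry of these
matrices is an average of products minus a product of averages, so the Strong
Law of Large Numbers gives, almost surely,
\begin{equation} \label{slln}
S_X^{(n)}\to\Sigma_X,\qquad S_Y^{(n)}\to\Sigma_Y,\qquad
S_{XY}^{(n)}\to\Sigma_{XY}.
\end{equation}

The subspaces $\A^{(n)},\B^{(n)}\in\G_{k,m}$ arise in one of two ways. In the
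{\it PCA case} they are leading subspaces of $S_X^{(n)}$ and $S_Y^{(n)}$,
respectively. In the {\it spherical case}, $\Sigma_X$ and $\Sigma_Y$ are
multiples of $I_m$, and the subspaces are arbitrary and may depend on the data.
Abbreviate $A_n:=P_{\A^{(n)}}$ and $B_n:=P_{\B^{(n)}}$. The reduced data sets
are
\[
\cX:=\frac{\sqrt k\,A_nX^{(n)}H_n}{\|A_nX^{(n)}H_n\|_F},\qquad
\cY:=\frac{\sqrt k\,B_nY^{(n)}H_n}{\|B_nY^{(n)}H_n\|_F},
\]
and their Procrustean fitting-error is
$\epsilon(\cX,\cY):=\min_Q\|Q\cX-\cY\|_F$. We will see that the denominators
are almost surely positive for all large $n$.

Finally, we recall the two classical trace maxima:
\begin{align}
\max_Q\ \tr(QM)&=s(M) &&\text{if $M$ has rank at most $k$,} \label{pro}\\
\max_{\A\in\G_{k,m}}\tr(P_\A M)&=s(M)
&&\text{if $M$ is positive semidefinite,} \label{pca}
\end{align}
the second being attained at every leading subspace of $M$. For completeness,
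take a singular value decomposition $M=\sum_{i=1}^m\sigma_iu_iv_i^T$. Then
$\tr(QM)=\sum_i\sigma_iv_i^TQu_i\le\sum_i\sigma_i$, with equality when
$Qu_i=v_i$ for all $i$, which gives (\ref{pro}). For (\ref{pca}) take $v_i=u_i$.
Then $\tr(P_\A M)=\sum_i\sigma_iw_i$, where the weights $w_i=\|P_\A u_i\|^2$ lie
in $[0,1]$ and sum to $k$. Such a sum is largest when $w_1=\dots=w_k=1$, as
happens when $u_1,\dots,u_k$ span $\A$.

\subsection{The result \label{result}}

\begin{theorem}[{\cite[Theorem 2]{FSPP}}] \label{main}
In both the PCA case and the spherical case, with probability one the residual
\[
\Delta_n:=\epsilon^2(\cX,\cY)-
\Big[(1-\rho)\,2k+\rho\,\eth^2(\A^{(n)},\B^{(n)})\Big]
\]
tends to $0$ as $n\to\infty$.
\end{theorem}

The only estimate needed is the following.

\begin{lemma} \label{sup}
If $\W$ is a nonempty set of $m\times m$ matrices of Frobenius norm at most
$\sqrt k$, then for all $M,N\in\R^{m\times m}$,
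\[
\Big|\sup_{W\in\W}\tr(WM)-\sup_{W\in\W}\tr(WN)\Big|\le\sqrt k\,\|M-N\|_F.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{sup}:} By Cauchy--Schwarz,
$\tr(WM)\le\tr(WN)+\sqrt k\,\|M-N\|_F$. Take suprema, then exchange $M$ and $N$.
\qed

\bigskip

\noindent{\bf Proof of Theorem \ref{main}:} Fix an outcome for which
(\ref{slln}) holds.

{\it The normalization.} Put
$a_n:=\frac1n\|A_nX^{(n)}H_n\|_F^2=\tr(A_nS_X^{(n)})$, and define $b_n$ likewise
from $B_n$ and $Y^{(n)}$. Let $\W=\{P_\A:\A\in\G_{k,m}\}$ in the PCA case, and
$\W=\{A_n\}$ in the spherical case. Then $a_n=\max_{\W}\tr(WS_X^{(n)})$ and
$a=\max_{\W}\tr(W\Sigma_X)$, by (\ref{pca}) in the first case and by $\tr A_n=k$
in the second. Lemma \ref{sup} gives
\begin{equation} \label{norm}
|a_n-a|\le\sqrt k\,\|S_X^{(n)}-\Sigma_X\|_F\to0,
\end{equation}
and likewise $b_n\to b$. Hence $a_n,b_n>0$ for large $n$, and
\[
R_n:=S_{XY}^{(n)}/\sqrt{a_nb_n}\ \longrightarrow\ R:=\Sigma_{XY}/\sqrt{ab}.
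\]

{\it The fit.} Since $\|\cX\|_F^2=\|\cY\|_F^2=k$ and
$\cX{\mathcal Y}^{(n)T}=kA_nR_nB_n$, expanding $\|Q\cX-\cY\|_F^2$ gives
\begin{equation} \label{sample}
\epsilon^2(\cX,\cY)=2k-2k\max_Q\tr(QA_nR_nB_n).
\end{equation}
By the definitions of $\rho$ and $\eth^2$, the bracket in $\Delta_n$ equals
$2k-2k\,s(A_nRB_n)$; this includes $\Sigma_{XY}=0$, when both equal $2k$. So, by
(\ref{pro}),
\begin{equation} \label{pop}
(1-\rho)\,2k+\rho\,\eth^2(\A^{(n)},\B^{(n)})=2k-2k\max_Q\tr(QA_nRB_n).
\end{equation}
Subtract (\ref{pop}) from (\ref{sample}), and apply Lemma \ref{sup} to the
matrices $W=B_nQA_n$, which satisfy $\|W\|_F\le\|A_n\|_F=\sqrt k$. This gives
$|\Delta_n|\le2k\sqrt k\,\|R_n-R\|_F\to0$. \qed

\bigskip

If $\Sigma_X=\Sigma_Y$ and $\Sigma_{XY}=\beta I_m$, then $\eth^2=d^2$ and
$\rho=k|\beta|/a$, and we recover \cite[Theorem 5]{FSPP}. For the Two
Scientists, $a=k\alpha$ and $\beta=\gamma^2\alpha$, so $\rho=\gamma^2$ and
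Theorem \ref{ideal} follows.

\subsection{Bounds for $\eth^2$, $\rho$ and the residual}

Nothing in this subsection is needed for Theorem \ref{main}. The first
proposition shows that the bracket in that theorem is a convex combination of
two numbers in $[0,2k]$.

\begin{proposition}[{\cite[Propositions 6 and 7]{FSPP}}] \label{range}
We have $0\le\rho\le1$, and $0\le\eth^2(\A,\B)\le2k$ for all
$\A,\B\in\G_{k,m}$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{range}:} We may assume
$\Sigma_{XY}\ne0$, and only $\eth^2\ge0$ and $\rho\le1$ need an argument. Take a
singular value decomposition $\Sigma_{XY}=\sum_i\sigma_iu_iv_i^T$. The weights
$w_i:=\frac12(\|P_\A u_i\|^2+\|P_\B v_i\|^2)$ lie in $[0,1]$ and sum to $k$, so
\[
\tr(QP_\A\Sigma_{XY}P_\B)=\sum_i\sigma_i(P_\B v_i)^TQP_\A u_i
\le\sum_i\sigma_iw_i\le s(\Sigma_{XY}).
\]
By (\ref{pro}), $\eth^2\ge0$. For $\rho$ we follow \cite{FSPP}. Since
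$\sigma_i=\Cov(u_i^T{\bf X},v_i^T{\bf Y})$, Cauchy--Schwarz and (\ref{pca}) give
$s(\Sigma_{XY})^2\le\big(\sum_{i\le k}u_i^T\Sigma_Xu_i\big)
\big(\sum_{i\le k}v_i^T\Sigma_Yv_i\big)\le ab$. \qed

\begin{proposition} \label{finite}
For every $n$ and every outcome for which $\cX$ and $\cY$ are defined,
$|\Delta_n|\le4k\,\eta_n$, where
\[
\eta_n:=\sqrt k\,\max\bigg\{\frac{\|S_X^{(n)}-\Sigma_X\|_F}{a},\
\frac{\|S_Y^{(n)}-\Sigma_Y\|_F}{b},\
\frac{\|S_{XY}^{(n)}-\Sigma_{XY}\|_F}{\sqrt{ab}}\bigg\}.
\]
\end{proposition}

\noindent{\bf Proof of Proposition \ref{finite}:} The inequality in
(\ref{norm}) and the identities (\ref{sample}) and (\ref{pop}) do not depend on
(\ref{slln}). By that inequality, $a_n/a$ and $b_n/b$ are within $\eta_n$ of
$1$, and hence so is their geometric mean $t$. Let $\hat r$ and $r$ be the
maxima in (\ref{sample}) and (\ref{pop}). Then $\hat r\ge0$ because $Q$ may be
replaced by $-Q$, and $\hat r\le1$ because $\epsilon^2\ge0$. Since
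$tR_n=S_{XY}^{(n)}/\sqrt{ab}$, Lemma \ref{sup} gives $|t\hat r-r|\le\eta_n$.
Therefore
$|\Delta_n|=2k|\hat r-r|\le2k\big(|1-t|\,\hat r+|t\hat r-r|\big)\le4k\eta_n$.
\qed

\bigskip

In particular, if ${\bf X}$ and ${\bf Y}$ have finite fourth moments, then the
Central Limit Theorem gives $\eta_n=O_P(n^{-1/2})$, and so
$\Delta_n=O_P(n^{-1/2})$, with or without a spectral gap.

\section{Summary and discussion}

Equations (\ref{sample}) and (\ref{pop}) show that the two quantities compared
by Fishkind, Shen, Park and Priebe are values of one function, at $R_n$ and at
its limit $R$. That function depends on the projection subspaces, but its
Lipschitz bound does not. This is why the formula holds even when the subspaces
fail to converge, as they may when there is no spectral gap. The choice of
subspaces enters the proof only through $a_n\to a$ and $b_n\to b$, so Theorem
\ref{main} holds equally for any method of projection whose captured variances
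converge almost surely to these optimal values.

\end{document}
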